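# One Basis for All Accuracies: Thresholds at Three and Four Times the Rank in Adaptive Low-Rank Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive Low-Rank Gradient Descent (AdaLRGD) minimizes a smooth, strongly convex function over growing prefixes of one ordered basis. Its cost is governed by the expected residual error on each prefix. We study how good a basis can be when it must serve all target accuracies. Let $\mathcal P(c,\kappa)$ be the factor by which the first $cr$ directions of the best basis lose to the best subspace of rank $r$. The worst case is taken over ranks, dimensions, initialization distributions and objectives with condition number $\kappa$. We prove that $\mathcal P(c,\kappa)$ has order $\kappa$ for every fixed $1\le c<3$. It drops to order $\sqrt\kappa$ at $c=3$ and keeps that order through $c=13/4$. For $3\le c<4$ it is polynomial in $\kappa$ with exponent $\Theta(4-c)$, and for $c\ge4$ it equals one. In particular, the worst-case rank overhead of doubling is optimal among all growth schedules.**

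## I. Introduction

Gradients in many learning problems concentrate near a subspace of small dimension [3]. This observation has motivated methods that compute only a few directional derivatives per iteration [2]. Jadbabaie, Makur and Reisizadeh [1] analyze one such method, AdaLRGD. It fixes an ordered basis, descends along the first few directions, and repeatedly doubles their number. Their complexity bound is $\mathcal O(\kappa r\ln(r/\epsilon))$, where $r$ is the length of the first prefix on which the expected residual error is at most $\epsilon/2$.

The strength of this bound depends on the basis. For the quadratic example of [1], the Hessian eigenbasis is optimal at every rank simultaneously. For general objectives, [1] suggests the eigenbasis of the mean gradient outer product and leaves the choice of basis as a challenge. We ask how much any answer to that challenge can achieve.

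**Problem setup.** An *instance* consists of an $L$-smooth, $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ and an initialization distribution $\rho$ with finite second moment. Its condition number is $\kappa=L/\mu$. The basis may depend arbitrarily on $f$ and $\rho$. Like the basis suggested in [1], it is chosen before the initial point is drawn and does not depend on $\epsilon$. We compare its first $cr$ directions with the best subspace of rank $r$, for all $r$ at once.

Two simple choices are available. The principal components of the initial error lose a factor of at most $\kappa$ with $c=1$. Concatenating optimal subspaces of ranks $1,2,4,\ldots$ loses nothing with $c=4$. Our results describe what lies between these choices.

- Any fixed inflation $c<3$ leaves a worst-case loss of order $\kappa$. Thus principal components, which use nothing about $f$ except its minimizer, are worst-case optimal up to a constant in this range.
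- At $c=3$ the loss falls abruptly to order $\sqrt\kappa$, where it stays for a whole interval of $c$.
- The loss is polynomial in $\kappa$ for every $c<4$, with an exponent that vanishes linearly at $4$.

**Related work.** The closest antecedent is the work of Chrobak, Kenyon, Noga and Young [4] on incremental $k$-medians. They show that nested facility sets need exactly four times the optimal size, through an equivalence with online bidding. Our bound at $c=4$ is their doubling argument. One of our lower bounds ends with a bidding recursion that they attribute to Azar. Subspaces differ from facility sets because they can be tilted and combined linearly, and because strong convexity forces good subspaces of different ranks to overlap approximately. This overlap produces the threshold at $3$ and the dependence on $\kappa$, which to our knowledge are new.

Our instances use the fact that leaving the span of a set can improve its approximation in a non-Euclidean geometry. Oikhberg and Ostrovskii [5] study this for Kolmogorov widths, using random polytopes in the manner of Gluskin [6]. Nested spaces produced by a greedy algorithm are compared with Kolmogorov widths in [7]. Ordered low-rank representations also appear in recent work on model compression [8] and on worst-case principal components [9].

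## II. AdaLRGD and Universal Bases

AdaLRGD takes an orthonormal basis $\mathbf U=[\mathbf u_1\cdots\mathbf u_d]$ and a point $\theta_0\sim\rho$. In stage $s$ it runs gradient descent on $\theta_0+\operatorname{span}(\mathbf u_1,\ldots,\mathbf u_{2^s})$, at a cost of $2^s$ directional derivatives per iteration.

*1) Residuals:* For a subspace $V$, put
$$\Delta(V)=\mathbb E_{\theta\sim\rho}\Big[\min_{v\in V}f(\theta+v)\Big]-f^*,\qquad f^*=\min f.$$
For real $r\ge0$, let $\Delta_r(\mathbf U)$ be the residual of the span of the first $\min\{\lfloor r\rfloor,d\}$ columns of $\mathbf U$. These are the residuals of [1]. Our benchmark is
$$\Delta_r^*=\min_{\dim V\le r}\Delta(V).$$
The minimum exists by compactness and dominated convergence. Both quantities are nonincreasing in $r$.

*2) Universal bases:* We call $\mathbf U$ *$(c,R)$-universal* if
$$\Delta_{cr}(\mathbf U)\le R\,\Delta_r^*\quad\text{for every integer }r\ge1.$$
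Let $\mathcal P(c,\kappa)$ be the infimum of all $R\ge1$ such that every instance with condition number $\kappa$, in every dimension, has a $(c,R)$-universal basis. It is nonincreasing in $c$.

## III. Main Results

**Theorem 1.** *There are an absolute constant $C_0$ and constants $C_c>0$, depending only on $c$, such that the following hold for all $\kappa\ge2$.*

*(i) If $1\le c<3$, then $C_c\,\kappa\le\mathcal P(c,\kappa)\le\kappa$.*

*(ii) If $3\le c\le13/4$, then $C_c\sqrt\kappa\le\mathcal P(c,\kappa)\le\sqrt{2\kappa}$.*

*(iii) If $3\le c<4$, then $C_c\,\kappa^{(4-c)/200}\le\mathcal P(c,\kappa)\le\kappa^{C_0(4-c)}$.*

*(iv) If $c\ge4$, then $\mathcal P(c,\kappa)=1$.*

To interpret the theorem, let $r^*(\epsilon)=\min\{r\ge1:\Delta_r^*\le\epsilon\}$. With the basis constructed for (iv), AdaLRGD meets the stopping condition of [1] at a rank below $4r^*(\epsilon/2)$, for every $\epsilon$.

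Conversely, let $1\le R<\mathcal P(c,\kappa)$. On some instance, every basis has a rank $r$ with $\Delta_{cr}(\mathbf U)>R\Delta_r^*$. Choose $\epsilon$ strictly between these two numbers. A method that moves within a prefix of $\mathbf U$ then needs more than $c\,r^*(\epsilon/R)$ directions to reach expected error $\epsilon$, whatever its stepsizes, momentum or growth schedule. Hence the factor $4$ cannot be lowered, even against a benchmark that must be more accurate by a small power of $\kappa$.

These are statements about fixed bases, and they do not bound the complexity of arbitrary directional-derivative algorithms. The upper bounds assert existence and use optimal subspaces. The lower bounds use even objectives and finitely supported $\rho$, in a dimension that grows with $\kappa$. For $13/4<c<4$ we determine the exponent only up to absolute constant factors.

### A. Intuitive example: a cone in three dimensions

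**Proposition 1.** *Every instance with a quadratic objective has a $(1,1)$-universal basis. In contrast, let $\rho$ be uniform on $\{e_1,e_2\}\subset\mathbb R^3$, let $\mathcal K=\{x:x_3\ge(x_1^2+x_2^2)^{1/2}\}$, and let*
$$f(x)=\|x\|^2+(\kappa-1)\operatorname{dist}(x,\mathcal K)^2.$$
*Then every $(1,R)$-universal basis has $R\ge(\kappa+1)/8$.*

The direction $e_3$ is valuable at rank one, because it moves both initial points into the region where $f$ is flat. It is useless at rank two, where it occupies a place that $e_1$ or $e_2$ needs. Our hard instances repeat this conflict at many scales. At each scale, a basis must either acquire auxiliary directions that later become useless, or acquire the next block of principal directions early. The second option is what makes the thresholds differ from those of online bidding.

## IV. Proof of Main Results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of a matrix.

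### A. Proof of Theorem 1: upper bounds

We concatenate optimal subspaces and order each one internally by projected principal directions.

**Lemma 1.** *Every instance has a $(1,\kappa)$-universal basis. Moreover, let $b_1,\ldots,b_p>0$ and $S_q=b_1+\cdots+b_q$, with $S_0=0$. There is a basis such that, for all $1\le q\le p$ and real $k\ge0$,*
$$\Delta_{S_q}(\mathbf U)\le\Delta^*_{b_q},\qquad \Delta_{S_{q-1}+k}(\mathbf U)\le\max\{2\kappa\Delta_k^*,\Delta^*_{b_q}\}.\tag{1}$$

The first assertion is the upper bound in (i). Below it suffices to consider ranks at most $d$.

**Part (iv).** Take $b_q=2^{q-1}$. For each integer $r$, choose $q$ with $r\le b_q<2r$. Then $S_q<2^q<4r$, and (1) gives $\Delta_{2^q}(\mathbf U)\le\Delta_r^*$.

**Part (ii).** Let $R=\sqrt{2\kappa}$. Call an integer $r\ge1$ *slow* if $\Delta_r^*\le R\Delta_{2r}^*$. All $r\ge d$ are slow. Put $b_0=0$, and let $b_q$ be the least slow integer exceeding $2b_{q-1}$, stopping once $b_q\ge d$. Then $S_q\le2b_q$.

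Given $r$, choose $q$ with $2b_{q-1}<r\le2b_q$. If $r\ge b_q$, then $S_q\le2r$, so
$$\Delta_{3r}(\mathbf U)\le\Delta^*_{b_q}\le R\Delta^*_{2b_q}\le R\Delta^*_r.$$
If $r<b_q$, then $r$ is not slow and $S_{q-1}+2r\le3r$, so
$$\Delta_{3r}(\mathbf U)\le\max\{2\kappa\Delta^*_{2r},\Delta^*_{b_q}\}\le R\Delta_r^*.$$

**Part (iii).** Put $\delta=4-c$ and $K=\lfloor(5\delta)^{-1/2}\rfloor$. We may assume $K\ge1000$, since otherwise $\mathcal P\le\kappa$ suffices for a large enough $C_0$. Set
$$\xi=10^4/K^2\le0.01,\qquad R=(2\kappa)^{10\xi}\le\kappa^{C_0\delta}.$$
Call a real number $r>0$ *good* if
$$\Delta^*_{e^{-\xi}r}\le R\Delta_r^*\quad\text{or}\quad2\kappa\Delta^*_{3r/2}\le\Delta_r^*.\tag{2}$$

In every interval of length one, the set of $v$ for which $e^v$ is good has measure at least $1/10$. This is clear if it contains the first tenth of the interval. Otherwise, take $v_0$ in that tenth with $e^{v_0}$ not good. Since $e^{0.4}<3/2$, the nondecreasing function $\phi(v)=-\ln\Delta^*_{e^v}$ is finite on $[v_0,v_0+0.4]$ and increases there by less than $\ln(2\kappa)$. Therefore
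$$\int_{v_0+\xi}^{v_0+0.4}\big(\phi(v)-\phi(v-\xi)\big)\,dv\le\xi\ln(2\kappa).$$
By Markov's inequality, the first alternative in (2) holds on a set of measure at least $0.3-\xi$.

Call a sequence of positive reals $b_1=1,b_2,\ldots,b_p$ *admissible* if each $q<p$ satisfies one of the following:

- (a) $S_{q+1}\le cb_q$;
- (b) $r=e^\xi b_q$ is good, $S_q\le2r$, and $S_{q+1}\le cr$.

**Lemma 2.** *There are admissible sequences with arbitrarily large last term.*

Apply Lemma 1 to such a sequence with $b_p\ge d$. Rank one is covered by $b_1=1$. For an integer $1<r'\le d$, choose $q$ with $b_q<r'\le b_{q+1}$. If $S_{q+1}\le cr'$, then $\Delta_{cr'}(\mathbf U)\le\Delta^*_{r'}$. Otherwise (b) holds with $r'<r$, and
$$cr'\ge ce^{-\xi}r\ge3.5r\ge S_q+3r/2.$$
By (1), $\Delta_{cr'}(\mathbf U)$ is then at most both $\Delta^*_{b_q}$ and $\max\{2\kappa\Delta^*_{3r/2},\Delta^*_{b_{q+1}}\}$. By (2), one of these is at most $R\Delta^*_{r'}$. ∎

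### B. Proof of Theorem 1: lower bounds

The following lemma lets us replace an arbitrary mixing of sample points by a single scalar.

**Lemma 3.** *Let $\eta>0$, let $D$ be sufficiently large, and put $N=D^2$. There is $G=[g_1\cdots g_N]\in\{\pm1\}^{D\times N}$ with $\|G\|\le2\sqrt N$ such that*
$$\big\|GCG^\top-\operatorname{tr}(C)I\big\|_*\le\eta ND$$
*for every $N\times N$ matrix $C$ whose columns have $\ell_1$ norm at most one.*

**The instances.** Fix rationals $0=k_0<k_1\le\cdots\le k_J$, independent of $\kappa$. Choose scales $s_0\ge\cdots\ge s_{J-1}>0$, which may depend on $\kappa$. We call $1,\ldots,J-1$ the *levels*. Take $n$ such that all $r_j=nk_j$ are integers and Lemma 3 applies with
$$D=r_J,\qquad\eta=s_{J-1}/(Js_0\sqrt\kappa).$$

The ambient space has orthonormal basis vectors $e_{0,\ell}$ for $1\le\ell\le D$, and $e_{a,\ell}$ for levels $a$ and $1\le\ell\le r_a$. Let $\nu(\ell)$ be the index with $r_{\nu(\ell)-1}<\ell\le r_{\nu(\ell)}$. Define linear maps on $\mathbb R^D$ by
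$$Ae_\ell=s_{\nu(\ell)-1}e_{0,\ell},\qquad B_ae_\ell=\begin{cases}-s_ae_{a,\ell},&\ell\le r_a,\\Ae_\ell,&\ell>r_a.\end{cases}$$
Then $\|B_a\|\le s_a$ and $\operatorname{rank}(A-B_a)\le r_a$. Let $\rho$ be the law of $Ag_i$ for uniform $i$, and let
$$f(x)=\|x\|^2+\min_{\|\lambda\|_1\le1}\Big\{(\kappa-1)\Big\|x-\sum_{a,i}\lambda_{ai}B_ag_i\Big\|^2+D\sum_{a,i}s_a^2|\lambda_{ai}|\Big\}.$$
The second term is the Moreau envelope of a closed convex function. Hence $f$ is $2$-strongly convex and $2\kappa$-smooth. It is even, and $f^*=f(0)=0$. Since $f(B_ag_i)\le2Ds_a^2$, the range of $A-B_a$ shows that
$$\Delta^*_{r_a}\le2Ds_a^2.\tag{3}$$

**What a universal basis must contain.** Suppose $\mathbf U$ is $(c,R)$-universal, with $R\ge1$. Fix a level $j$. Let $W_j$ be the span of the first $\min\{\lfloor cr_j\rfloor,d\}$ columns, and put $t_j=s_j\sqrt{R/\kappa}$.

For each $i$, choose $v_i\in W_j$ minimizing $f(Ag_i-v_i)$. Store a corresponding optimal $(\lambda_{ai'})_{i'}$ as column $i$ of a matrix $C_a$. Then
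$$X:=[v_1\cdots v_N]=AG-\sum_aB_aGC_a+E,$$
where, by (3),
$$(\kappa-1)\|E\|_F^2+D\sum_as_a^2\sum_{i,i'}|(C_a)_{i'i}|\le2RNDs_j^2.$$
Thus $\|E\|_F\le2t_j\sqrt{ND}$, and the numbers $\gamma_{ja}=\operatorname{tr}(C_a)/N$ satisfy
$$|\gamma_{ja}|\le\min\{1,\,2Rs_j^2/s_a^2\}.\tag{4}$$

Set $Y_j=XG^\top/N$ and $M_j=A-\sum_a\gamma_{ja}B_a$. The columns of $Y_j$ lie in $W_j$. Lemma 3, applied to $I$ and to each $C_a$, gives
$$\|Y_j-M_j\|_*\le Js_0\eta D+\sqrt D\,\|E\|_F\|G\|/N\le5t_jD.\tag{5}$$

**Passing to a limit.** Suppose a claimed bound $\mathcal P(c,\kappa)\ge C_c\kappa^\omega$ fails for every $C_c>0$. Since $\mathcal P\ge1$, there is a sequence $\kappa\to\infty$ along which $R:=2\mathcal P(c,\kappa)=o(\kappa^\omega)$. Take a $(c,R)$-universal basis for each corresponding instance, and pass to a subsequence on which all $\gamma_{ja}$ converge. All limits below are along this subsequence.

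Let $\alpha(j)$ be the least level $a$ with $\lim\gamma_{ja}\ne0$, and put $\alpha(j)=J$ if there is none. In each application below, $Rs_j^2/s_{j-1}^2\to0$ for all levels. Hence (4) gives $\alpha(j)\ge j$.

**Lemma 4.** *Let $(j_1,a_1),\ldots,(j_p,a_p)$ be pairs in which the $j_q$ are levels and $1\le a_1<\cdots<a_p$. Assume $a_q=\alpha(j_q)$ for $q<p$, and $a_p\le\alpha(j_p)$. Suppose weights $w_1\ge\cdots\ge w_p>0$, depending on $\kappa$, satisfy:*

- *(W1) $t_{j_q}=o(w_q)$ for every $q$;*
- *(W2) $w_q\le s_{a_q}$ for $q<p$, and $w_p\le s_{a_p-1}$;*
- *(W3) for each $q<q'$, either $w_q=w_{q'}$ or $R(s_{j_{q'}}/s_{a_q})^2\,w_q/w_{q'}\to0$.*

*Then $k_{a_1}+\cdots+k_{a_p}\le ck_j$, where $j=\max_qj_q$.*

It remains to choose the ranks and scales.

**Part (i).** Here $R=o(\kappa)$, and we take $s_j=\kappa^{-j}$. Fix a rational $c'\in(c,3)$ and define
$$k_1=1,\qquad\Sigma_j=k_1+\cdots+k_{j-1},\qquad k_{j+1}=\max\{k_j,\,c'k_j-\Sigma_j\}.$$
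Put $x_j=\Sigma_j/k_j$. While $x_j<c'-1$,
$$x_{j+1}-x_j=\frac{x_j^2-(c'-1)x_j+1}{c'-x_j}\ge\frac{1-(c'-1)^2/4}{3}>0.$$
We can therefore fix $J$ with $x_{J-1}\ge c'-1$.

Suppose $\alpha(i)=i$ for all $i<j$. Apply Lemma 4 to the pairs $(i,i)$ for $i<j$, followed by $(j,\min\{\alpha(j),j+1\})$, with weights $s_1,\ldots,s_j$. Conditions (W1) and (W2) are immediate, and the expression in (W3) is at most $R/\kappa$. We obtain
$$\Sigma_j+k_{\min\{\alpha(j),j+1\}}\le ck_j.$$
Since $\Sigma_j+k_{j+1}\ge c'k_j$, this forces $\alpha(j)=j$ and $x_j\le c-1$. By induction $x_{J-1}\le c-1$, a contradiction.

**Part (ii).** It suffices to treat $c=3.25$, with $R=o(\sqrt\kappa)$. Take $s_{2i}=\kappa^{-i}$ and $s_{2i-1}=\kappa^{1/4-i}$. Put $k_1=1$ and $\Sigma_i=k_2+k_4+\cdots+k_{2i-2}$, and define
$$k_{2i+1}=\max\{k_{2i-1},\,3.26k_{2i-1}-\Sigma_i\},\qquad k_{2i}=\min\{1.3k_{2i-1},\,k_{2i+1}\}.$$

Let $x_i=\Sigma_i/k_{2i-1}$. If $x_i\le1.96$, then $x_{i+1}=(x_i+1.3)/(3.26-x_i)$. The increment is bounded below by a positive constant, because $2.26^2<4\cdot1.3$. If $1.96<x_i<2.26$, then $x_{i+1}=1+x_i/(3.26-x_i)>2.26$. So some $i_0$ has $x_{i_0}\ge2.26$, and we set $J=2i_0+1$.

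Call $\{2i-1,2i\}$ the $i$th *group* of levels, and give weight $\kappa^{-i}$ to any pair whose level is in this group. Condition (W1) holds because $t_{2i-1}=\kappa^{-i}(R/\sqrt\kappa)^{1/2}$. For the lists below, (W2) is immediate. The expression in (W3) for two different groups is at most $R/\sqrt\kappa$.

We claim that group $i$ contains a level $j$ with $\alpha(j)=2i$. Assume this for all earlier groups, and list one such pair $(j,\alpha(j))$ from each. These pairs contribute $\Sigma_i$ in Lemma 4. The claim could fail in two ways.

- If $\alpha(2i-1)>2i$, append $(2i-1,2i+1)$. This gives
$$3.26k_{2i-1}\le\Sigma_i+k_{2i+1}\le3.25k_{2i-1}.$$
- If $\alpha(2i-1)=2i-1$ and $\alpha(2i)>2i$, append $(2i-1,2i-1)$ and $(2i,2i+1)$. This gives
$$4.26k_{2i-1}\le\Sigma_i+k_{2i-1}+k_{2i+1}\le3.25k_{2i}\le4.225k_{2i-1}.$$

Both are impossible, so the claim holds. Finally, append $(2i_0-1,2i_0-1)$ to the list for the first $i_0-1$ groups. This gives $x_{i_0}+1\le3.25$, a contradiction.

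**Part (iii).** Put
$$m=\lceil4/(4-c)\rceil\le5/(4-c),\quad\tau=1+1/m,\quad H=2m,\quad\sigma=\kappa^{1/(20H)}.$$
Then $c\tau<4$, $\tau^H\ge4$ and $\sigma\ge\kappa^{(4-c)/200}$. It suffices to rule out $R=o(\sigma)$. Choose an integer $Q\ge3$ with $4(c\tau/4)^{Q-2}<1$. Take $J=(Q+9)H$, $k_j=\tau^j$ for $j\ge1$, and $s_j=\sigma^{-j}$. Note that
$$t_j=o(\sigma^{-j-9H}).\tag{6}$$

If $j+H\le J$, then $\alpha(j)<j+H$. Otherwise, Lemma 4 for the single pair $(j,j+H)$ with weight $\sigma^{-j-H}$ would give $\tau^H\le c$.

Starting from $j_0=0$, let $a_{q+1}$ be the minimum of $\alpha(j)$ over levels $j>j_q$, and let $j_{q+1}$ be the largest level attaining it. For $q\le Q+6$,
$$j_q<j_{q+1}\le a_{q+1}\le\alpha(j_q+1)\le j_q+H,\tag{7}$$
and $a_1<a_2<\cdots$. Write $b_q=k_{a_q}$. Whenever suitable weights exist, Lemma 4 applied to
$$(j_h,a_h),\ldots,(j_q,a_q),(j_q+1,a_{q+1})$$
yields
$$b_h+\cdots+b_{q+1}\le c\tau k_{j_q}\le c\tau b_q.\tag{8}$$

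*Short lists.* If $q-h\le8$, the common weight $\sigma^{-a_{q+1}}$ works. Indeed, (7) gives $a_{q+1}\le j_h+9H$, so (W1) follows from (6).

*A consequence.* We show that
$$2j_q>a_{q-1}+a_q\qquad(3\le q\le Q).\tag{9}$$
Fix $q$, and put $S_i=b_{q-2}+\cdots+b_i$ and $y_i=S_i/S_{i-1}$. The short lists give $S_{i+1}\le4b_i$ for $q-2\le i\le q+6$. The case $i=q-2$ says that $b_{q-2}\ge b_{q-1}/3$. The other cases say that $y_i\ge4/(4-y_{i+1})$.

Starting from $y_{q+7}\ge1$, six backward steps give the lower bounds $\frac43,\frac32,\frac85,\frac53,\frac{12}7,\frac74$. Thus $y_{q+1}\ge7/4$, and (8) gives
$$4k_{j_q}\ge S_{q+1}\ge\tfrac74\big(b_q+\tfrac43b_{q-1}\big)\ge\tfrac7{\sqrt3}\sqrt{b_{q-1}b_q}>4\sqrt{b_{q-1}b_q}.$$
This is (9).

*Long lists.* Now take $h=3$ and any $3\le q\le Q$. Give $(j_i,a_i)$ the weight $\sigma^{-a_i-H}$, and give the last pair the same weight as $(j_q,a_q)$. Conditions (W1) and (W2) follow from (6) and (7). For $3\le i<i'\le q$, the expression in (W3) equals
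$$R\sigma^{a_i+a_{i'}-2j_{i'}}\le R/\sigma$$
by (9). For the last pair and $i<q$, it is smaller than for $i'=q$. Hence (8) holds.

Redefine $S_q=b_3+\cdots+b_q$ and $y_q=S_q/S_{q-1}$. As in the bidding argument of [4], we get $y_4\le c\tau$ and, for $4\le q\le Q$,
$$y_{q+1}\le c\tau(1-1/y_q)\le(c\tau/4)\,y_q.$$
Therefore $1\le y_{Q+1}\le4(c\tau/4)^{Q-2}<1$, a contradiction. ∎

### C. Proof of Lemma 1

Translate the minimizer to the origin, and put $\mathcal E(V)=\mathbb E\operatorname{dist}(\theta,V)^2$. Then
$$\tfrac\mu2\mathcal E(V)\le\Delta(V)\le\tfrac L2\mathcal E(V).$$
Let $v_1,\ldots,v_d$ be orthonormal eigenvectors of $\mathbb E\theta\theta^\top$, in order of decreasing eigenvalue. The space $P_k=\operatorname{span}\{v_i:i\le k\}$ minimizes $\mathcal E$ among subspaces of dimension at most $k$. Hence $\Delta(P_k)\le\frac L2\mathcal E(P_k)\le\kappa\Delta_k^*$, which is the first assertion.

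Let $V_q$ attain $\Delta^*_{b_q}$, and let $\Pi_q$ be the orthogonal projection onto $V_q$. Apply Gram–Schmidt, discarding dependent vectors, to the list
$$\Pi_1v_1,\ldots,\Pi_1v_d,\ \ldots,\ \Pi_pv_1,\ldots,\Pi_pv_d,\ v_1,\ldots,v_d.$$
The prefix of length $\lfloor S_q\rfloor$ contains $V_q$. This gives the first inequality in (1), and also the second when $k\ge b_q$.

For $k<b_q$, the prefix of length $\lfloor S_{q-1}+k\rfloor$ contains $\Pi_qP_k$. By Pythagoras,
$$\operatorname{dist}(\theta,\Pi_qP_k)^2\le\operatorname{dist}(\theta,V_q)^2+\operatorname{dist}(\theta,P_k)^2.$$
Thus $\Delta(\Pi_qP_k)\le\kappa(\Delta^*_{b_q}+\Delta_k^*)\le2\kappa\Delta_k^*$. ∎

### D. Proof of Lemma 2

Put $y=10/K$. Call an admissible sequence *cheap* if its total is at most $2-y$ times its last term. The one-term sequence is cheap. Given a cheap sequence with total $S$ and last term $b$, it suffices to find another whose last term is at least $2b$.

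**Reaching a long interval.** For $\beta\in[1,4]$, let $P(i)=1+\beta i/K-i^2/(4K^2)$, which is nondecreasing on $[0,2K]$. Append terms $b_1',\ldots,b_{2K}'$ so that the running totals are $2^iP(i)S$. Explicitly,
$$b_i'=2^{i-1}S\Big(1+\frac{\beta(i+1)}K-\frac{i^2+2i-1}{4K^2}\Big).$$
Each new total is at most $2b_i'$. At $i=0$ the formula gives $b_0'\le\frac S2(1+5/K)\le b$. For $0\le i<2K$ we have $b_i'\le5\cdot2^iS$, so
$$4b_i'-2^{i+1}P(i+1)S=2^iS/K^2\ge\delta b_i'.$$
Thus every new step satisfies (a).

For $K\le i<2K$, the value of $b_i'$ at $\beta=4$ exceeds that of $b_{i+1}'$ at $\beta=1$. As $i$ and $\beta$ vary, these terms therefore cover $[2^{K+1}S,2^{2K+1}S]$.

Let $T(r)$ be the infimum of the totals of admissible sequences that have at least two terms and end in $r$. Lowering the last term preserves admissibility, so $T(r)-r$ is nondecreasing. We have shown that $T(r)\le2r$ on the interval above. If $T(r)<(2-y)r$ somewhere on it, we are done. Suppose not.

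**Averaging over the interval.** Let $I$ be the interval of length $\lceil K/2\rceil$ starting at $\ln(2^{K+1}S)$, and let $I^+$ extend it to the right by one unit. On $I^+$ define
$$x(v)=T(e^v)/e^v\in[2-y,2],\qquad z(v)=\ln(2/x(v))\in[0,y].$$
Let $\chi(v)=1-e^{-\xi}$ if $e^v$ is good, and $\chi(v)=0$ otherwise. For $r=e^v$,
$$T(r')\le cr\quad\text{whenever}\quad0<r'<(c-x(v)+\chi(v))\,r.\tag{10}$$
If $r$ is not good, this follows by using (a) to extend a nearly optimal sequence ending in $r$. If $r$ is good, use (b) to extend one ending in $e^{-\xi}r$, noting that $T(e^{-\xi}r)\le(x-\chi)r<2r$.

Put $\psi=\ln\big(2(c-x+\chi)/c\big)$. If $v\in I$ and $0<h<\psi(v)$, then $v'=v+\ln(c/2)+h$ lies in $I^+$, and (10) gives $z(v')\ge h$. So for every $h>0$,
$$|\{v\in I:\psi(v)>h\}|\le|\{v\in I^+:z(v)\ge h\}|.$$
Integrating over $h$ gives $\int_I\psi\le\int_{I^+}z$, and hence $\int_I(\psi-z)\le y$.

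On the other hand,
$$e^{\psi-z}=1+\frac{x\chi-(2-x)^2-\delta(x-1)}c\ge1+\frac{\chi-101/K^2}c.$$
Thus $\psi-z\ge-100/K^2$ everywhere. At good points $\chi\ge9900/K^2$, so $\psi-z\ge2000/K^2$. Good points fill at least a tenth of each unit interval. Therefore $\int_I(\psi-z)\ge50/K>y$, a contradiction. ∎

### E. Proof of Lemma 3

We use standard decoupling and net arguments [10]. Let $G$ have independent uniform signs. Since $\mathbb E\|GG^\top/N-I\|_F^2\le1$, Markov's inequality gives $\|G\|\le2\sqrt N$ with probability at least $8/9$.

By convexity, it suffices to treat the $(2N)^N$ matrices with $Ce_i=\varepsilon_ie_{\pi(i)}$, where $\varepsilon_i=\pm1$ and $\pi$ is any map. Fix one of them, and fix $Z$ with $\|Z\|\le1$. The quadratic form
$$F=\langle Z,GCG^\top\rangle=\sum_i\varepsilon_i\,g_{\pi(i)}^\top Zg_i$$
has constant diagonal part $\mathbb EF=\operatorname{tr}(C)\operatorname{tr}(Z)$.

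Split $G=G'+G''$ by assigning each entry independently and uniformly to one of the two summands. Averaging over the split,
$$F-\mathbb EF=4\,\mathbb E_{\rm split}\sum_i\varepsilon_i\,(g'_{\pi(i)})^\top Zg''_i.$$
Given the split and $G'$, the sum is linear in independent signs, with squared coefficient norm at most $ND$. Jensen's inequality therefore gives $\mathbb Ee^{t(F-\mathbb EF)}\le e^{8t^2ND}$, and so
$$\Pr\{F-\mathbb EF>\eta ND/2\}\le e^{-\eta^2ND/128}.$$

The operator-norm unit ball has a $1/2$-net of size at most $5^{D^2}=5^N$. The nuclear norm of a matrix is at most twice its largest inner product with a point of this net. Hence the required inequality fails with probability at most $(10N)^Ne^{-\eta^2ND/128}$, which tends to zero as $D\to\infty$. ∎

### F. Proof of Lemma 4

Let $M$ have the columns $M_{j_q}e_\ell/w_q$, for $1\le q\le p$ and $\ell\le r_{a_q}$. Form $Y$ in the same way from the matrices $Y_{j_q}$. The columns of $Y$ lie in $W_j$. By (5) and (W1), $\|Y-M\|_*=o(D)$.

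We show that the smallest singular value of $M$ is bounded away from zero. Writing $\nu=\nu(\ell)$, for any level $i$ we have
$$M_ie_\ell=s_{\nu-1}\Big(1-\sum_{a<\nu}\gamma_{ia}\Big)e_{0,\ell}+\sum_{\nu\le a<J}s_a\gamma_{ia}e_{a,\ell}.$$
Columns with different $\ell$ have disjoint supports, so we may fix $\ell$. The columns present are those with $a_q\ge\nu$, say $q_0\le q\le p$.

For $q_0\le q<p$, keep the row $e_{a_q,\ell}$ and multiply it by $w_q/s_{a_q}$. As row $p$, keep $e_{0,\ell}$ and multiply it by $w_p/s_{\nu-1}$. By (W2), all these multipliers are at most one. The resulting square matrix has $(q,q')$ entry
$$\gamma_{j_{q'}a_q}\frac{w_q}{w_{q'}}\quad(q<p),\qquad\Big(1-\sum_{a<\nu}\gamma_{j_{q'}a}\Big)\frac{w_p}{w_{q'}}\quad(q=p).$$

- Entries below the diagonal are bounded, because the weights are nonincreasing.
- Entries above the diagonal tend to zero. When $w_q=w_{q'}$, this follows from $a_q<a_{q'}\le\alpha(j_{q'})$. Otherwise it follows from (4) and (W3).
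- Diagonal entries with $q<p$ have nonzero limits, because $a_q=\alpha(j_q)$. The last diagonal entry tends to one, because $\nu\le a_p\le\alpha(j_p)$.

This matrix depends on $\ell$ only through $\nu$, which takes finitely many values. Hence there is $\zeta>0$ such that, eventually, $\|Mx\|\ge\zeta\|x\|$ for all $x$.

Let $\Pi$ be the orthogonal projection onto $\ker Y$. Then
$$\zeta\dim\ker Y\le\|M\Pi\|_*\le\|M-Y\|_*=o(D).$$
Consequently $n\sum_qk_{a_q}-o(D)\le\operatorname{rank}Y\le cnk_j$. Since $D=nk_J$, dividing by $n$ and taking the limit proves the lemma. ∎

### G. Proof of Proposition 1

A quadratic objective has the form $f^*+\frac12\|Q^{1/2}(\theta-\theta^*)\|^2$ with $Q$ positive definite. Its optimal subspaces can be taken to be the images under $Q^{-1/2}$ of the principal subspaces of $Q^{1/2}(\theta-\theta^*)$. These are nested.

In the example, $e_1+e_3$ and $e_2+e_3$ lie in $\mathcal K$, so $\Delta_1^*\le2$. The only plane with zero residual is $\operatorname{span}(e_1,e_2)$. The first vector of a $(1,R)$-universal basis must therefore lie in this plane, where $f(x)=\frac{\kappa+1}2\|x\|^2$. For every line through the origin in the plane, the squared distances from $e_1$ and $e_2$ sum to one. Hence $\Delta_1(\mathbf U)=(\kappa+1)/4$. ∎
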